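# A Sharp Computational Threshold Beyond the Convergence Ball for Zero Residual Least Squares Problems with Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the initial guess may lie from a zero residual solution of a least squares problem in $d$ unknowns whose Jacobian is globally $L$-Lipschitz. Suppose that all singular values of the Jacobian at the solution are at least $\theta\sigma$, where $0<\theta\le1$, and that at most $k$ of them are smaller than $\sigma$. We prove that there is a sharp threshold $\rho^*(\theta)$ for the initial distance $R\sigma/L$. For fixed $R<\rho^*(\theta)$, a randomized method uses $2^{O(k+1)}\ln 2d$ evaluations to produce $2^{O(k+1)}$ points, and with high probability the Gauss-Newton method converges to the solution from one of them. For fixed $R>\rho^*(\theta)$ and $k\ge1$, every randomized method needs $e^{\Omega(d)}$ points on some problem with $O(d\ln 2d)$ residuals. The threshold is the value of an extremal problem, which we bound but do not evaluate. It lies in $[2/3,\sqrt{8/5}]$, and it is strictly larger than $\theta$, the limit for methods that generate a single sequence.

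**AMS Subject Classification (2020).** 65H10; 65K05; 65Y20; 68Q25

**Keywords.** Local convergence, least squares problems, radius of convergence, Gauss-Newton method, randomized methods, lower bounds

## 1 Introduction

Data fitting and the solution of overdetermined systems lead to the problem

$$\min_{x\in\mathbb R^d}\ \tfrac12F(x)^TF(x),\tag{1.1}$$

where $F:\mathbb R^d\to\mathbb R^m$ and $m\ge d$. A solution $x^*$ is commonly approximated by an iteration

$$x_{n+1}=x_n-[Q_n^TQ_n]^{-1}Q_n^TF(x_n).\tag{1.2}$$

The choice $Q_n=F'(x_n)$ gives the Gauss-Newton method. Divided differences give the secant, three-point and Kurchatov-type methods [1, 11].

Let $F(x^*)=0$, let $1/\beta$ be the smallest singular value of $F'(x^*)$, and let $L$ be a Lipschitz constant of $F'$. The Gauss-Newton method then has radius of convergence $2/(3\beta L)$, which is best possible for that method [3, 4, 13]. Argyros, Sharma and Kumar [1] enlarge the radii of all four methods by using center and restricted Lipschitz constants, when these are smaller than $L$.

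In terms of $\beta$ and $L$ there is a simple barrier. The function $(x^2-1)/2$ has $\beta=L=1$ and two zeros at distance $1$ from $x_0=0$. Hence no single sequence can be guaranteed to converge to a prescribed solution from the distance $1/(\beta L)$. Replacing $x$ by $\max\{x,0\}$ shows that any larger ball may also contain local minimizers with nonzero residual.

These examples do not show that the problem becomes expensive. We therefore allow a method to output a short list of initial guesses, as in list decoding [12], and ask from what distance a good one can be found with few evaluations. Suppose that $F'$ is $L$-Lipschitz on $\mathbb R^d$, that all singular values of $F'(x^*)$ are at least $\theta\sigma$, and that at most $k$ are smaller than $\sigma$. Let $\|x_0-x^*\|\le R\sigma/L$. We define a number $\rho^*(\theta)$, independent of $d$, $m$ and $k$, with the following properties $(A)$:

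$(a_1)$ If $R<\rho^*(\theta)$ and the residual is zero or sufficiently small, a randomized method succeeds with $C^{k+1}\ln 2d$ evaluations of $(F,F')$ and a list of $C^{k+1}$ points. Here $C$ depends only on $\theta$ and $R$.

$(a_2)$ If $R>\rho^*(\theta)$, and $k\ge1$ or $\theta=1$, every randomized method needs $e^{\Omega(d)}$ evaluation or output points, even to reach a small residual. The hard problems have zero residual and $m=O(d\ln 2d)$.

$(a_3)$ $\max\{2/3,\ 1.0005\,\theta\}\le\rho^*(\theta)\le\sqrt{8/5}$.

Thus, for fixed $k$, the cost jumps from at most logarithmic to exponential in the dimension. Taking $\theta\sigma=1/\beta$, we see that the jump always occurs strictly beyond $1/(\beta L)$, even when all singular values are equal. If only a few singular values are small, the attainable radius is governed by the others, and it can exceed $1/(\beta L)$ by an arbitrarily large factor. We do not find a closed form for $\rho^*(\theta)$, and the constant $C$ comes from a compactness argument.

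The main step turns any failure of our method into a hard problem for all methods. This strategy is modelled on Raghavendra's theorem for constraint satisfaction [9]. The method uses matrix multiplicative weights [2]. Searching separately along a few nearly singular directions is the idea of the classical Lyapunov-Schmidt reduction. Hiding a direction by concentration of measure is standard in oracle complexity [7]. The closest complexity results known to us are those of Nesterov [8] and of Yudin and Gasnikov [15]. They count the evaluations needed to reach stationarity, or to solve the problem under nonlocal nondegeneracy or convexity assumptions. Here nondegeneracy is assumed only at $x^*$.

Section 2 defines and estimates the critical radius. Sections 3 and 4 prove $(a_1)$ and $(a_2)$, respectively.

## 2 The critical radius

All norms are Euclidean or the induced operator norms. Fix $L,\sigma,R>0$, $\theta\in(0,1]$, $c\ge0$ and an integer $k\ge0$. The analysis uses the conditions $(C)$:

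$(c_1)$ $F:\mathbb R^d\to\mathbb R^m$ is differentiable and $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

$(c_2)$ All $d$ singular values of $F'(x^*)$ are at least $\theta\sigma$, and at most $k$ of them are smaller than $\sigma$.

$(c_3)$ $\|x_0-x^*\|\le R\sigma/L$ and $\|F(x^*)\|\le c\sigma^2/L$.

The classical setting is $\theta=1$, $k=0$, $\sigma=1/\beta$. Replacing $F$ by $(L/\sigma^2)F(x_0+\sigma x/L)$ gives the *normalized* case $L=\sigma=1$, $x_0=0$.

We shall use the fact that a symmetric bilinear map $B$ between real Hilbert spaces has norm $\sup_{\|h\|=1}\|B[h,h]\|$. This follows by considering the symmetric forms $\langle w,B[\cdot,\cdot]\rangle$. Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, and let $H$ denote an arbitrary real Hilbert space.

**Definition 2.1.** A map $\Psi:\ell_2\to H$ is *isotropic* if $\langle\Psi(x),\Psi(x')\rangle$ depends only on $\|x\|$, $\|x'\|$ and $\langle x,x'\rangle$.

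**Definition 2.2.** A *$\theta$-mask of radius $\rho>0$* is a pair of maps $\Phi,\Psi:\ell_2\to H$ with $1$-Lipschitz derivatives such that:

$(m_1)$ $\Psi$ is isotropic, and $\Phi=\Psi$ on the half-space $\langle x,e_1\rangle\le0$.

$(m_2)$ $\Phi(\rho e_1)=0$, and $\|\Phi'(\rho e_1)(te_1+y)\|^2\ge\theta^2t^2+\|y\|^2$ for all $t\in\mathbb R$ and $y\perp e_1$.

The *critical radius* $\rho^*(\theta)$ is the infimum of the radii of all $\theta$-masks.

**Proposition 2.1.** For each $\theta\in(0,1]$,

$$\max\{2/3,\ 1.0005\,\theta\}\le\rho^*(\theta)\le\sqrt{\max\{4/3,\ (6+2\theta^2)/5\}}.$$

*Proof.* *Upper bound.* Let $\rho$ be the number on the right. Put $b^2=1-\rho^2/2$ and $a^2=\rho^4/4-b^2\rho^2$, which is nonnegative because $\rho^2\ge4/3$. Using the Hilbert-Schmidt norm on tensors, define

$$\Psi(x)=\big(a,\ bx,\ \tfrac12x\otimes x\big),\qquad \Phi(x)=\Psi(x)-\rho^{-2}\max\{\langle x,e_1\rangle,0\}^2\,\Psi(\rho e_1).$$

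Let $h=te_1+y$ with $y\perp e_1$. Then $\|\Psi''[h,h]\|=\|h\|^2$. On the half-space $\langle x,e_1\rangle>0$ we have

$$\|\Phi''[h,h]\|^2=t^4\big(4a^2/\rho^4+4b^2/\rho^2\big)+\|h\|^4-t^4=\|h\|^4.$$

Moreover,

$$\|\Phi'(\rho e_1)h\|^2=(\rho^2-3b^2)t^2+(b^2+\rho^2/2)\|y\|^2\ge\theta^2t^2+\|y\|^2.$$

So $(\Phi,\Psi)$ is a $\theta$-mask.

*The bound $2/3$.* Take any mask and write $J=\Phi'(\rho e_1)$. By isotropy, $b=\|\Psi'(0)z\|$ is the same for all unit vectors $z$, and $\Psi(0)\perp\Psi'(0)e_1$. Taylor's formula gives $\|\Psi(0)+\rho\Psi'(0)e_1\|\le\rho^2/2$. Hence

$$\|\Psi(0)\|\le\rho^2/2,\qquad b\le\rho/2,\tag{2.1}$$

and $1\le\|Je_2\|\le b+\rho\le3\rho/2$.

*The bound $1.0005\,\theta$.* The rescaling $\theta^{-2}\Phi(\theta x)$ turns a $\theta$-mask of radius $\rho$ into a $1$-mask of radius $\rho/\theta$. So it suffices to exclude a $1$-mask with $\rho^2\le1+\epsilon^2$, where $\epsilon=1/30$.

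Put $\psi(s)=\Psi(se_2)$ and $\nu(s)=\Psi'(se_2)e_1$. Subscripts $e$ and $o$ denote even and odd parts. We first show that

$$\|\nu_o(s)\|\le s/\sqrt2\qquad(s>0).\tag{2.2}$$

By Schoenberg's theorem [10], a continuous positive definite kernel on the unit sphere of $\ell_2$ that depends only on the inner product is a power series in it with nonnegative coefficients. Thus $\langle\Psi(sz),\Psi(sz')\rangle=f(\langle z,z'\rangle)$ for unit $z,z'$, where $f(t)=\sum a_lt^l$ and $a_l\ge0$.

For small $h>0$, let $x=\sqrt{s^2-h^2}\,e_1$ and

$$D_i=\Psi(x+he_i)+\Psi(x-he_i)-2\Psi(x),\qquad i\ge2.$$

These infinitely many vectors have norm at most $h^2$ and a common pairwise inner product, which must therefore be nonnegative. With $\tau=h^2/s^2$, we get

$$4\big(f(1)-2f(1-\tau)+f(1-2\tau)\big)=\|D_2-D_3\|^2\le2h^4.$$

Divide by $\tau^2$ and let $h\to0$. Fatou's lemma gives $\sum l(l-1)a_l\le s^4/2$. Since $\nu_o(s)=\Psi_e'(se_2)e_1$, differentiation along a great circle gives

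$$s^2\|\nu_o(s)\|^2=f_e'(1)=\sum_{l\text{ even}}la_l\le s^4/2,$$

which is (2.2).

Let $\mathcal N$ be the closed span of all $\nu(s)$. Invariance under $e_1\mapsto-e_1$ shows that all $\psi(s)$ and $\psi'(s)$ are orthogonal to $\mathcal N$. Write $Je_1=p+q$ with $p\perp\mathcal N$ and $q\in\mathcal N$.

Apply Bessel's inequality on $[0,\rho]$ to the second derivative of $t\mapsto\Phi(te_1)$, using the functions $1$ and $t-\rho/2$. This gives

$$\|Je_1-\nu(0)\|^2+3\|Je_1+\nu(0)+2\psi(0)/\rho\|^2\le\rho^2.$$

Keep only the $\mathcal N$-component of the second term and use $\|Je_1\|\ge1$. Since $\|\nu(0)\|=b$, we obtain $3\|q\|^2+4\langle q,\nu(0)\rangle+4b^2\le\epsilon^2$. Completing squares yields $b^2\le3\epsilon^2/8$ and $\|q\|^2\le\epsilon^2/2$. Hence

$$b<0.021,\qquad\|p\|^2\ge P:=1-\epsilon^2/2.$$

Now put $s=1/12$, $K=\rho^2/4+5s^2/2$ and $\delta^2=P/2-K>0$. For signs $i,j\in\{-1,1\}$, compare the linearizations of $\Phi$ at $\rho e_1$ and at $jse_2$, both evaluated at $(\rho/2+i\delta)e_1+2jse_2$. (Such comparisons are familiar from extension theory [6].) We find that

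$$E_{ij}=(i\delta-\rho/2)Je_1+2jsJe_2-\psi(js)-js\psi'(js)-(\rho/2+i\delta)\nu(js)$$

has norm at most $K+\delta^2$. Expand $E_{ij}$ in the orthonormal functions $1,i,j,ij$. The coefficient of $i$ is $\delta(Je_1-\nu_e(s))$, whose squared norm is at least $\delta^2P$. The coefficient of $j$ is

$$Y=2sJe_2-\psi_o(s)-s\psi_o'(s)-\tfrac\rho2\nu_o(s).$$

By Parseval's identity,

$$\|Y\|^2\le(K+\delta^2)^2-\delta^2P=P(K-P/4)\le\tfrac52s^2+\tfrac38\epsilon^2=(1.6\,s)^2.$$

On the other hand, $\psi_o(s)+s\psi_o'(s)$ has norm at most $2bs+3s^2/2$ and is orthogonal to $\nu_o(s)$. So (2.2) gives

$$\|Y\|/s\ge2-\sqrt{(2b+3s/2)^2+\rho^2/8}>1.608.$$

This contradiction gives $\rho^*(1)\ge\sqrt{1+1/900}>1.0005$. $\square$

## 3 Local convergence below the critical radius

The lemmas of this section concern the normalized case. Write $J=F'(x^*)$. Let $E$ be the orthogonal projector onto the span of the right singular vectors of $J$ with singular values below $1$. Its rank is at most $k$.

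The first lemma removes the dependence on large singular values.

**Lemma 3.1.** Suppose that $(C)$ holds with $R\le2$, and let $\Lambda>0$. From $F'(0)$ one can compute a matrix $W$ with $\|W\|\le1$ such that $\|WJ\|\le\Lambda+2$ and $WF$ satisfies $(c_2)$ with $\sigma=(1+3/\Lambda)^{-1}$.

*Proof.* Put $A=F'(0)$, so that $\|J-A\|\le2$. Let $P$ project onto the span of the left singular vectors of $A$ with singular values $s>\Lambda$. Let $W$ multiply each such vector by $\Lambda/s$ and act as the identity on $\ker P$. Then $\|W\|\le1$ and $\|WJ\|\le\Lambda+2$.

The norm $N(h)=(\theta^2\|Eh\|^2+\|h-Eh\|^2)^{1/2}$ is bounded by both $\|h\|$ and $\|Jh\|$. Given $h$, put $w=-A^+PJh$, where $A^+$ is the Moore-Penrose inverse. Then

$$\|w\|\le\|WJh\|/\Lambda,\qquad J(h+w)=(I-P)Jh+(J-A)w.$$

Hence $N(h)\le\|J(h+w)\|+\|w\|\le(1+3/\Lambda)\|WJh\|$. The min-max principle completes the proof. $\square$

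Next we describe the information that the method collects near a point $p$. A *density matrix* is a symmetric positive semidefinite $d\times d$ matrix of trace one. Fix a dense sequence $(y_l,y_l')_{l\ge1}$ in $\mathbb R^2\times\mathbb R^2$.

Given an integer $n\ge1$ and a density matrix $\Sigma$, draw a $d\times2$ matrix $G$ whose columns are independent centered Gaussian vectors with covariance $\Sigma$. If $\|G\|\le n$, set for $l=1,\dots,n$

$$w_l=F'(p+Gy_l)^TF(p+Gy_l'),\qquad M_l=\operatorname{sym}\big(F'(p+Gy_l)^TF'(p+Gy_l')\big),\tag{3.1}$$

where $\operatorname{sym}$ denotes the symmetric part. Otherwise set $w_l=0$ and $M_l=0$. Let $\Pi$ be the spectral projector of $\Sigma$ for the eigenvalues above $1/(n(k+1))$. Its rank is at most $n(k+1)$.

For the analysis only, put $u=(x^*-p)/\|x^*-p\|$ and define

$$Z=\Big(\big(\langle w_l,u\rangle\big)_{l\le n},\ \big(u^TM_lu-\operatorname{tr}M_l\Sigma\big)_{l\le n},\ \operatorname{tr}\Pi\Sigma\Big)\in\mathbb R^{2n+1},\qquad z(\Sigma)=\mathbb E_GZ.$$

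If $z(\Sigma)$ is small, then $\Sigma$ is spread over many directions, and the tests (3.1) do not distinguish $u$ from a random direction with covariance $\Sigma$. The key lemma excludes this below the critical radius.

**Lemma 3.2.** Let $R<\rho^*(\theta)$ and $a,\varepsilon>0$. The following holds for all sufficiently large $n$, depending only on $\theta,R,a,\varepsilon$. If $(c_1)$ and $(c_2)$ hold, and

$$\|J\|\le a,\qquad\|F(x^*)\|\le1/n,\qquad\varepsilon\le\|x^*-p\|\le R,$$

then every convex combination of the vectors $z(\Sigma)$ has norm greater than $1/n$.

*Proof.* Suppose that the claim fails for infinitely many $n$. We shall construct a mask of radius at most $R$.

For each such $n$ there are $d,m,k,F,x^*,p$ and a random density matrix $\Sigma$, taking finitely many values, with $\|\mathbb Ez(\Sigma)\|\le1/n$. Put $r_n=\|x^*-p\|$. Both $\|\Sigma\|$ and $\operatorname{tr}E\Sigma$ are at most $\operatorname{tr}\Pi\Sigma+1/n$. Therefore

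$$\mathbb E\|\Sigma\|\le2/n,\qquad\mathbb E\operatorname{tr}E\Sigma\le2/n.\tag{3.2}$$

*Step 1: Gaussian averaging.* Given $\Sigma$, let $g_1,g_2,\dots$ be independent centered Gaussian vectors with covariance $\Sigma$. For $y\in\ell_2$, let $Gy$ be the linear combination of the $g_i$ whose coefficients are the coordinates of $y$. For $\xi=(t,y)\in\mathbb R\times\ell_2$, put $X\xi=tu+Gy$. The Gaussian fourth moment formula gives

$$\mathbb E\big[\|X\xi\|^4\mid\Sigma\big]=\|\xi\|^4+2\|y\|^4\operatorname{tr}\Sigma^2+4t^2\|y\|^2u^T\Sigma u\le(1+2\|\Sigma\|)\|\xi\|^4.$$

So $\mathbb E\|X\xi\|^4\le\mu_n^2\|\xi\|^4$, where $\mu_n=\sqrt{1+4/n}$.

Let $H_n$ be the Hilbert space of square integrable random vectors in $\mathbb R^m$ on this probability space. Define

$$\Phi_n(\xi)=F(p+X\xi)\in H_n.$$

Its derivative is $\Phi_n'(\xi)\zeta=F'(p+X\xi)X\zeta$. Indeed, $(c_1)$ and the Cauchy-Schwarz inequality give

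$$\|\Phi_n(\xi+\zeta)-\Phi_n(\xi)-\Phi_n'(\xi)\zeta\|\le\tfrac{\mu_n}2\|\zeta\|^2,\qquad\|\Phi_n'(\xi+\zeta)-\Phi_n'(\xi)\|\le\mu_n\|\zeta\|.\tag{3.3}$$

Moreover, $\|\Phi_n(r_n,0)\|\le1/n$ and

$$\|\Phi_n'(r_n,0)\xi\|^2=t^2\|Ju\|^2+\|y\|^2\,\mathbb E\operatorname{tr}J^TJ\Sigma.$$

Since $J^TJ\succeq I-E$, it follows from (3.2) that

$$\theta^2t^2+(1-2/n)\|y\|^2\le\|\Phi_n'(r_n,0)\xi\|^2\le a^2\|\xi\|^2.\tag{3.4}$$

*Step 2: passage to the limit.* Fix a free ultrafilter on our set of integers $n$. Let $H$ be the ultraproduct of the $H_n$ [5]. This is the Hilbert space of bounded sequences, modulo those of limit norm zero, with the limit inner product.

By (3.3) and (3.4), the sequences $(\Phi_n(\xi))_n$ and $(\Phi_n'(\xi)\zeta)_n$ are bounded. They define a map $\Phi:\mathbb R\times\ell_2\to H$ and its derivative, which is $1$-Lipschitz. Identify $\mathbb R\times\ell_2$ with $\ell_2$, with $t$ as first coordinate. Then $\Phi$ satisfies $(m_2)$ with $\rho=\lim r_n\in[\varepsilon,R]$.

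The joint law of any finite family of vectors $Gy$ depends only on the Gram matrix of the $y$'s. In particular, $y\mapsto\Phi(0,y)$ is isotropic. We claim that for all $y,y'\in\ell_2$ and every unit vector $v\perp y,y'$,

$$\begin{aligned}\langle\partial_t\Phi(0,y),\Phi(0,y')\rangle&=0,\\ \langle\partial_t\Phi(0,y),\partial_t\Phi(0,y')\rangle-\langle\partial_v\Phi(0,y),\partial_v\Phi(0,y')\rangle&=0,\end{aligned}\tag{3.5}$$

where $\partial_v$ is the derivative in the direction $(0,v)$.

By the same invariance and by continuity, it suffices to take $(y,y')=(y_l,y_l')$, supported on the first two coordinates, and $v=e_3$. For $\Phi_n$, the left sides of (3.5) are then the expectations of $\langle w_l,u\rangle$ and of $u^TM_lu-\operatorname{tr}M_l\Sigma$, with (3.1) left untruncated. Here we use that $g_3$ is conditionally independent of $g_1$ and $g_2$.

For fixed $l$, these integrands are bounded by a constant times $(1+\|g_1\|+\|g_2\|)^3$, uniformly in $n$. Since $\mathbb E\|g_i\|^4\le3$, truncation changes their expectations by $O(1/n)$. The truncated expectations are coordinates of $\mathbb Ez(\Sigma)$, which tend to zero. This proves (3.5).

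*Step 3: gluing.* For $\xi\in\mathbb R\times\ell_2=\ell_2$, put $\Psi(\xi)=\Phi(0,\xi)$. This map is isotropic and has a $1$-Lipschitz derivative. By isotropy,

$$\begin{aligned}\langle\Psi(0,y),\Psi(0,y')\rangle&=\langle\Phi(0,y),\Phi(0,y')\rangle,\\ \langle\partial_t\Psi(0,y),\Psi(0,y')\rangle&=0,\\ \langle\partial_t\Psi(0,y),\partial_t\Psi(0,y')\rangle&=\langle\partial_v\Phi(0,y),\partial_v\Phi(0,y')\rangle.\end{aligned}$$

Together with (3.5), this says that the families $\{\Phi(0,y),\partial_t\Phi(0,y)\}_y$ and $\{\Psi(0,y),\partial_t\Psi(0,y)\}_y$ have the same Gram matrix.

Regard $H$ as the first summand of $H\oplus H$. There is a linear isometry $U:H\to H\oplus H$ taking the first family to the second: the orthogonal complement of the first family can be sent to the second summand. The maps $U\Phi$ and $\Psi$ then have the same values and derivatives on $t=0$.

Consequently, the map equal to $U\Phi$ for $t\ge0$ and to $\Psi$ for $t\le0$ has a $1$-Lipschitz derivative. Together with $\Psi$, it is a $\theta$-mask of radius $\rho\le R<\rho^*(\theta)$, a contradiction. $\square$

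Fix $n$ as in Lemma 3.2. For a unit vector $\alpha=((\alpha_l),(\alpha_l'),\alpha_0)\in\mathbb R^{2n+1}$, put

$$w=\sum_l\alpha_lw_l,\qquad M=\sum_l\alpha_l'M_l-\alpha_0\Pi.\tag{3.6}$$

Then

$$\langle\alpha,Z\rangle=\langle w,u\rangle+\big(u^TMu-\operatorname{tr}M\Sigma\big)+\alpha_0u^T\Pi u.\tag{3.7}$$

Under the hypotheses of Lemma 3.2, the truncation ensures that $\|Z\|,\|w\|,\|M\|\le B$ for some $B\ge1$ depending only on $n,a,R$. Set

$$\delta=\frac1{8n},\qquad\lambda=\frac\delta{2B^2},\qquad\gamma=\frac\delta B.$$

Let $\mathcal A$ be a finite set of unit vectors forming a $1/(2nB)$-net of the unit sphere of $\mathbb R^{2n+1}$.

**Search at $p$.** For each $\alpha\in\mathcal A$, do the following.

1. For $t=1,\dots,T$, let $\Sigma_t$ be $\exp(\lambda\sum_{s<t}M^{(s)})$ divided by its trace. Draw a fresh $G$, and compute $\Pi^{(t)},w^{(t)},M^{(t)}$ from (3.1) and (3.6) with $\Sigma=\Sigma_t$.
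2. Let $\bar w$ and $\bar\Pi$ be the averages of the $w^{(t)}$ and the $\Pi^{(t)}$. Return $\bar w/\|\bar w\|$ if $\bar w\ne0$.
3. Let $V$ be spanned by the eigenvectors of $\bar\Pi$ with eigenvalues above $\delta/2$, and let $D=\dim V$. If $D\ge1$, use orthonormal coordinates on $V$ and also return the normalizations of the nonzero points of $D^{-1/2}\mathbb Z^D$ of norm at most $3/2$.

Since $\operatorname{tr}\bar\Pi\le n(k+1)$, we have $D\le16n^2(k+1)$. The lattice cubes around the points in step 3 lie in the ball of radius $2$. Comparing volumes shows that there are at most $9^D$ of them.

**Lemma 3.3.** Assume the hypotheses of Lemma 3.2, and let $T\ge4B^2\delta^{-2}\ln d$. With probability at least $1-\exp(-T\delta^2/(8B^2))$, the search returns a unit vector $v$ with $\langle v,u\rangle\ge\gamma$.

*Proof.* Consider the point nearest to the origin in the closed convex hull of the $z(\Sigma)$. By Lemma 3.2, its direction has inner product at least $1/n$ with every $z(\Sigma)$. Hence some $\alpha\in\mathcal A$ satisfies

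$$\langle\alpha,z(\Sigma)\rangle\ge\frac1{2n}=4\delta\quad\text{for all }\Sigma.$$

Consider the run with this $\alpha$. Azuma's inequality, for martingale differences bounded by $2B$, shows that with the stated probability

$$\frac1T\sum_t\langle\alpha,Z^{(t)}\rangle\ge3\delta.\tag{3.8}$$

We recall the standard estimate for multiplicative weights [2]. Put $\tau_t=\operatorname{tr}\exp(\lambda\sum_{s<t}M^{(s)})$. The Golden-Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\tau_{t+1}\le\tau_t\exp\big(\lambda\operatorname{tr}M^{(t)}\Sigma_t+\lambda^2B^2\big).$$

Also $\tau_1=d$ and $\tau_{T+1}\ge\exp(\lambda\sum_tu^TM^{(t)}u)$. Therefore

$$\frac1T\sum_t\big(u^TM^{(t)}u-\operatorname{tr}M^{(t)}\Sigma_t\big)\le\frac{\ln d}{\lambda T}+\lambda B^2\le\delta.$$

With (3.7) and (3.8), we obtain $\langle\bar w,u\rangle+u^T\bar\Pi u\ge2\delta$.

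If $\langle\bar w,u\rangle\ge\delta$, step 2 returns a suitable vector. Otherwise $u^T\bar\Pi u\ge\delta$. Since $0\preceq\bar\Pi\preceq I$, the projection $u_V$ of $u$ on $V$ then satisfies $\|u_V\|^2\ge\delta/2$. Some lattice point lies within $1/2$ of $u_V/\|u_V\|$. Its normalization $v$ satisfies

$$\langle v,u\rangle\ge\tfrac12\|u_V\|\ge\sqrt{\delta/8}\ge\gamma.\qquad\square$$

We can now prove the main convergence result.

**Theorem 3.4.** Let $\theta\in(0,1]$, $R<\rho^*(\theta)$ and $\varepsilon>0$. There are constants $C,c>0$, depending only on $\theta,R,\varepsilon$, and a randomized method with the following properties. Given $x_0,L,\sigma,k$, it makes at most $C^{k+1}\ln 2d$ evaluations of $(F,F')$ and outputs at most $C^{k+1}$ points. For each $F$ and $x^*$ satisfying $(C)$ with this $c$, one of these points lies within $\varepsilon\sigma/L$ of $x^*$ with probability at least $1-1/(4d)$.

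*Proof.* Normalize the problem, and choose $\Lambda$ with $(1+3/\Lambda)R<\rho^*(\theta)$. Replace $F$ by the map $WF$ of Lemma 3.1 and normalize again. The new $R$ is still below $\rho^*(\theta)$, and now $\|J\|\le a:=(\Lambda+2)(1+3/\Lambda)$. Accuracy $\varepsilon$ for the new problem implies the required accuracy for the old one.

Take $n$ from Lemma 3.2. The choice $c=n^{-1}(1+3/\Lambda)^{-2}$ makes the new residual at most $1/n$. Put

$$K=\lceil R^2/(\gamma\varepsilon)^2\rceil,\qquad T=\lceil8B^2\delta^{-2}\ln(4Kd)\rceil.$$

Build a tree of depth $K$ with root $0$. The children of a node $p$ are the points $p+\gamma\varepsilon v$, where $v$ runs over the vectors returned by an independent search at $p$. Output all nodes.

Each search costs at most $2nT|\mathcal A|$ evaluations and returns at most $|\mathcal A|(1+9^{16n^2(k+1)})$ vectors. The numbers $K$, $n$ and $|\mathcal A|$ depend only on $\theta,R,\varepsilon$. This gives the stated counts.

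If $\varepsilon\le r=\|x^*-p\|\le R$ and $\langle v,u\rangle\ge\gamma$, then

$$\|x^*-p-\gamma\varepsilon v\|^2\le r^2-2\gamma^2\varepsilon r+\gamma^2\varepsilon^2\le r^2-\gamma^2\varepsilon^2.$$

Following such children from the root, we reach a node within $\varepsilon$ of $x^*$ in at most $K$ steps. By Lemma 3.3, each step fails with conditional probability at most $1/(4Kd)$. $\square$

**Corollary 3.5.** In Theorem 3.4, take $\varepsilon=\theta/4$ and decrease $c$ so that $c\le\theta^2/3$. Let $x^*$ be a solution of (1.1) satisfying $(C)$. With probability at least $1-1/(4d)$, the Gauss-Newton method converges to $x^*$ from one of the output points. The convergence is quadratic if $F(x^*)=0$.

*Proof.* Put $h=\sqrt2\beta^2L\|F(x^*)\|$. By [4, Theorem 18], if $h<1$, the Gauss-Newton method converges to $x^*$ from every point at distance less than $2(1-h)/(3\beta L)$, and it does so quadratically when $h=0$. Here $\beta\le1/(\theta\sigma)$ and $h<1/2$. So this radius exceeds $\theta\sigma/(3L)$. $\square$

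**Remark 3.1.** (a) Apart from the evaluations and the enumeration of the tree, the method uses only Gaussian samples, matrix products and spectral decompositions, a bounded number of each per evaluation.

(b) The list can be computed without derivatives. In the normalized case, forward differences with step $h$ approximate $F'$ to within $h\sqrt d/2$. For small $h$, this changes the truncated quantities (3.1) arbitrarily little, which affects only the constants in Lemma 3.3. Lemma 3.1 uses only $\|J-A\|\le2$. Hence $C^{k+1}d\ln 2d$ values of $F$ suffice, with a larger $C$.

## 4 Exponential cost above the critical radius

In this section a method may choose its evaluation points adaptively and at random, anywhere in $\mathbb R^d$. At each point it receives $F$ and all derivatives of $F$ that exist there. Computation is free.

**Theorem 4.1.** Let $\theta\in(0,1]$ and $R>\rho^*(\theta)$. There are $C,\kappa>0$, depending only on $\theta$ and $R$, with the following property. For all $d,x_0,L,\sigma$, there is a finite family of problems with $m\le Cd\ln 2d$ that satisfy $(C)$ with $c=0$ and $k=1$ (with $k=0$ if $\theta=1$). For every method with at most $N$ evaluation and output points in total, the family contains a problem for which the probability that one of these points $x$ satisfies

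$$\|F(x)\|<\kappa\sigma^2/L\quad\text{or}\quad\|x-x^*\|<\sigma/(4L)$$

is at most $Ne^{-\kappa d}$.

*Proof.* By Proposition 2.1, there is a $\theta$-mask $(\Phi,\Psi)$ of radius $\rho$ with $2/3\le\rho<\min\{R,2\}$. Let $\eta>0$ be small. The constants in $O(\eta)$ below are absolute.

*Step 1: rotation.* Let $\mathcal V=\{\pm d^{-1/2}\}^d\subset\mathbb R^d\subset\ell_2$. For $v\in\mathcal V$, choose an orthogonal map $O_v$ of $\ell_2$ that preserves $\mathbb R^d$ and sends $e_1$ to $v$. By isotropy, there is an orthogonal map $U_v$ of $H$ with $U_v\Psi(x)=\Psi(O_vx)$ for all $x$. Define

$$\Phi_v(x)=U_v\Phi(O_v^{-1}x),\qquad x\in\mathbb R^d.$$

Then $\Phi_v=\Psi$ where $\langle x,v\rangle\le0$, and $\Phi_v$ satisfies $(m_2)$ on $\mathbb R^d$ with $v$ in place of $e_1$.

Project orthogonally onto the sum of the ranges of the maps $\Phi_v'(\rho v)$. This preserves these properties, the Lipschitz bounds and the bounds (2.1) on $\|\Psi(0)\|$ and $\|\Psi'(0)\|$. Isotropy is no longer needed, so we may assume that $H$ is finite dimensional.

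*Step 2: localization.* Choose $\delta=\delta(\eta)\in(0,1/4)$ and a smooth $\varphi:\mathbb R\to[0,1]$ with

$$\varphi=0\text{ on }(-\infty,\delta],\qquad\varphi=1\text{ on }[1/4,\infty),\qquad|t\varphi'(t)|,\ |t^2\varphi''(t)|\le\eta.$$

A slowly varying function of $\ln t$ has these properties. Put $\chi(x)=\varphi(1/\|x\|)$, with $\chi(0)=1$, and define

$$F_v^1(x)=\chi(x)\big[\Psi(x)+\varphi(\langle x,v\rangle)\big(\Phi_v(x)-\Psi(x)\big)\big].$$

For $t=\langle x,v\rangle>0$ we have $\|\Phi_v-\Psi\|\le t^2$ and $\|\Phi_v'-\Psi'\|\le2t$. Almost everywhere, the second derivative of the bracket is therefore a convex combination of $\Psi''$ and $\Phi_v''$, plus a term of norm at most $5\eta$.

For $\|x\|\ge4$, it follows from (2.1) that the bracket is $O(\|x\|^2)$ and its derivative is $O(\|x\|)$. Also $\|\chi'\|\le\eta/\|x\|$ and $\|\chi''\|\le3\eta/\|x\|^2$. Hence $(F_v^1)'$ is $(1+O(\eta))$-Lipschitz.

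Moreover, $F_v^1=\Phi_v$ within distance $1/4$ of $\rho v$, and $F_v^1(x)=\chi(x)\Psi(x)$ unless $\langle x,v\rangle>\delta$ and $\|x\|<1/\delta$.

*Step 3: reducing the number of residuals.* Let $F_v^2(x)$ be the average of $F_v^1$ over the ball of radius $\tau=\min\{\delta/2,\eta\}$ about $x$. Then $\|(F_v^2)''\|\le1+O(\eta)$. The map $(F_v^2)''$ is $O(d/\tau)$-Lipschitz, because two such balls with centers at distance $h$ have a symmetric difference of relative volume at most $2dh/\tau$.

The value and derivative at $\rho v$ have changed by $O(\eta)$. The map $F_v^2$ vanishes for $\|x\|\ge2/\delta$. Outside the set

$$K_v=\{x:\ \langle x,v\rangle\ge\delta/2,\ \|x\|\le2/\delta\}$$

it agrees with a map independent of $v$.

Let $S\subset H$ consist of all vectors

$$(F_v^2)''(x)[h,h],\qquad(F_v^2)'(\rho v)h,\qquad F_v^2(\rho v),$$

where $v\in\mathcal V$, $\|x\|\le2/\delta$ and $\|h\|\le1$. This set contains $0$ and is bounded by an absolute constant. For $0<r\le1$, it is covered by $(C_1d/r)^{2d}$ balls of radius $r$, where $C_1$ depends only on $\eta$. Dudley's entropy bound [14, Theorem 8.1.3] gives

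$$\Gamma:=\mathbb E\sup_{s\in S}|\langle g,s\rangle|\le C_2\sqrt{d\ln 2d},$$

where $g$ is standard Gaussian and $C_2$ depends only on $\eta$.

The matrix deviation inequality [14, Theorem 9.1.1] states that a standard Gaussian matrix $A$ with $q$ rows satisfies

$$\mathbb E\sup_{s\in S}\big|\|As\|-\sqrt q\,\|s\|\big|\le C_3\Gamma$$

with an absolute constant $C_3$. So for some $m\le Cd\ln 2d$, there is a linear map $P:H\to\mathbb R^{m-1}$ with $\big|\|Ps\|-\|s\|\big|\le\eta$ on $S$.

*Step 4: restoring the zero.* Let $\omega$ be a smooth radial function with a fixed profile, equal to $1$ near $0$ and supported in the ball of radius $1/4$. Put

$$F_v(x)=\Big(PF_v^2(x)-\omega(x-\rho v)PF_v^2(\rho v),\ \ \eta\big(1-\omega(x-\rho v)\big)\Big)\in\mathbb R^m.$$

Then $F_v(\rho v)=0$, and $F_v'$ is $L_1$-Lipschitz with $1\le L_1\le1+O(\eta)$. For $y\perp v$,

$$\|F_v'(\rho v)(tv+y)\|^2\ge\sigma_1^2\big(\theta^2t^2+\|y\|^2\big),\qquad1\ge\sigma_1\ge1-O(\eta/\theta).$$

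Fix $\eta$ so small that $\rho\le R\sigma_1/L_1$. Then $(C)$ holds with $x_0=0$, $x^*=\rho v$, the constants $L_1,\sigma_1$, and the stated $c$ and $k$.

The ball of radius $1/4$ about $\rho v$ lies in $K_v$. Outside $K_v$, the map $F_v$ agrees with a map $F_0$ that is independent of $v$ and satisfies $\|F_0\|\ge\eta$.

*Step 5: counting.* Fix the random choices of the method and run it on $F_0$, stopping after at most $N$ points. For a fixed point $x$ and uniformly random $v\in\mathcal V$, Hoeffding's inequality gives

$$\mathbb P(x\in K_v)\le\exp(-d\delta^4/32).$$

If none of the points of this run lies in the closed set $K_v$, the run on $F_v$ is identical. All its points then have residual at least $\eta$ and distance at least $1/4$ from $\rho v$.

Averaging over the random choices of the method, we find a $v$ for which the probability of meeting $K_v$ is at most $N\exp(-d\delta^4/32)$. Rescaling to the given $x_0,L,\sigma$ proves the theorem with $\kappa=\min\{\eta,\delta^4/32\}$. $\square$

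**Remark 4.1.** (a) The exponential dependence on $k$ in Theorem 3.4 is necessary when $R>\theta\rho^*(1)$. Apply Theorem 4.1 in dimension $k\le d$ with $(\theta,\sigma,R)$ replaced by $(1,\theta\sigma,R/\theta)$. Take $x_0=0$ and append $\sigma$ times the identity on the other $d-k$ variables. The resulting problems satisfy $(C)$ and need $e^{\Omega(k)}$ points. By Proposition 2.1, the range $\theta\rho^*(1)<R<\rho^*(\theta)$ is nonempty for $\theta\le1/2$.

(b) Theorem 3.4 needs $(c_1)$ only on a ball about $x_0$ of radius $D_0\sigma/L$, with $D_0$ depending on $\theta$ and $R$. In the normalized case, multiply $F(x)-F(0)-F'(0)x$ by the cutoff $\chi$ of Step 2 and add back the affine part. The new map equals $F$ for $\|x\|\le4$ and has a $(1+O(\eta))$-Lipschitz derivative on $\mathbb R^d$.

(c) We do not know the exact value of $\rho^*(\theta)$, nor whether the factor $\ln 2d$ in Theorem 3.4 is necessary. Theorem 3.4 applies to square systems, but Theorem 4.1 does not, so their threshold may be larger. Large residuals are not treated here.
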